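\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathcal W_1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Exact Ollivier--Ricci Curvature\\ with Real Lengths and Real Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-cut formulation of Ollivier--Ricci curvature is fast when distances are small integers and masses have a small common denominator. Ricci flows satisfy neither assumption, and for such data the known exact bounds are cubic in the size of the neighbourhoods. We remove both assumptions at once. A transport problem between $p$ and $q$ points, with arbitrary real costs and arbitrary real masses, can be solved exactly, with a certificate, in $(pq)^{1+o(1)}$ expected arithmetic operations. This is optimal up to the $o(1)$ and improves on $\widetilde O(pq\min\{p,q\})$. The curvature of an edge of a weighted graph thus costs almost no more than reading its local distances, for any measures. If the distances are not given, it costs $|V|^{2+o(1)}$. The algorithm guesses the optimal potential on nested random sets of vertices and uses each guess as a relay that replaces most of the cost matrix.
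\end{abstract}

\section{Introduction}

The Ollivier--Ricci (OR) curvature of an edge records how much cheaper it is to transport a random walk from one endpoint to the other than to cross the edge \citep{ollivier,lly}. It guides graph rewiring \citep{nguyen} and drives the discrete Ricci flows used to find communities \citep{ni}. A Ricci flow rescales every edge according to its curvature and repeats. After one round the lengths have no useful integer structure, and neither do the masses, which are usually functions of the lengths.

Fast exact algorithms depend on that structure. Suppose mass has to move from a set $P$ to a set $N$. \citet{micaletto} shows that for distances in $\{1,\dots,D\}$ the transport cost is given by one minimum cut in a network with $O(D|P||N|)$ arcs. If the masses have common denominator $\Lambda$, this takes $(D|P||N|)^{1+o(1)}\log\Lambda$ time. For one-step measures on unweighted graphs, relay nodes make the network linear in the number $\ell_{ij}$ of adjacency entries read, and the time becomes $\ell_{ij}^{1+o(1)}\log\Lambda$. Real lengths are listed there as not covered. General min-cost flow algorithms reduce the dependence on $D$ to a logarithm, but to lose $D$ and $\Lambda$ altogether one has had to pay a further factor $\min\{|P|,|N|\}$ \citep{orlin,tokuyama}.

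We show that this factor is unnecessary. Real costs can have many orders of magnitude, and a scaling algorithm would scan the whole matrix at each of them. However, on a random set of $k$ vertices the optimal potential is described by a forest that changes at only $O(k)$ scales in expectation. Between two changes, the trees of this forest serve as relays, and only about $|P||N|/k$ pairs need arcs of their own. We use all sample sizes simultaneously.

Several ingredients are known: cost scaling with proximity \citep{tardos,goldberg}, sampling bounds for spanning forests and their backwards analysis \citep{kkt,seidel}, sampled vertices as shortcuts for real weights \citep{fineman}, and relays \citep{micaletto}. Our contribution is a way to choose relays that stay valid over many scales for arbitrary real data, and a recursion that tolerates their undetected failure.

\paragraph{Contributions.}
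\begin{itemize}
\item[(C1)] \textbf{Real data} (Section~\ref{sec:main}). Exact transport with real costs and real masses takes $(|P||N|)^{1+o(1)}$ expected operations (Theorem~\ref{thm:main}). This gives the curvature of weighted graphs for any measures (Corollary~\ref{cor:curv}).
\item[(C2)] \textbf{Random relays} (Section~\ref{sec:relays}). For $p=|P|\ge q=|N|$, one random order of the vertices defines critical scales of total weight $O(q\log p)$ (Lemma~\ref{lem:order}). Over any range of scales of weight below $2^l$, a network with $\widetilde O(2^lp)$ arcs can replace the matrix (Proposition~\ref{prop:thin}).
\item[(C3)] \textbf{Solver} (Section~\ref{sec:solver}). A binary recursion reduces the problem to flow problems with integer costs of size $O(p)$ and with $\widetilde O(pq)$ arcs in total (Proposition~\ref{prop:advance}). These keep the real masses, and Theorem~\ref{thm:integer} solves them.
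\end{itemize}

\section{Background and Related Work}
\label{sec:background}

\paragraph{Ollivier--Ricci curvature.}
The graph $G=(V,E)$ is connected and undirected, with positive real edge lengths, shortest-path metric $\dist$, and degrees $d_u$. Given probability measures $m_u$, the curvature of $(i,j)\in E$ is $\kappa(i,j)=1-\W(m_i,m_j)/\dist(i,j)$. A measure $m_u$ is \emph{one-step} if it lives on the closed neighbourhood $\mathcal N[u]$. Put $\mu=m_i-m_j$, $P=\{\mu>0\}$, and $N=\{\mu<0\}$. Then $\W(m_i,m_j)$ is the cost of transporting $\mu^+$ to $\mu^-$.

\paragraph{Flows and potentials.}
A \emph{network} is a digraph with arc costs $c_e$, no capacities, and masses $\mu$ on its nodes that sum to zero. A \emph{flow} is a nonnegative vector on the arcs whose divergence (outflow minus inflow) is $\mu$. Under a potential $\varphi$, the \emph{slack} of $e=(u,v)$ is $s_e(\varphi)=c_e-\varphi_u+\varphi_v$. The minimum cost of a flow equals
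\begin{equation}\label{eq:dual}
\max\{\mu^\top\varphi: s_e(\varphi)\ge0\text{ for all }e\}.
\end{equation}
Potentials are taken up to an additive constant, and $\|\varphi\|=\max\varphi-\min\varphi$.

\paragraph{Model and generic masses.}
We count the operations of a random-access machine with real registers. Reals are added, subtracted, compared, and multiplied by rationals of polylogarithmic length. There is no floor function, and two reals are multiplied or divided only to evaluate the final answer.

Call $\mu$ \emph{generic} if no nonempty proper set of nodes has total mass zero. Then the support of every flow is connected and spanning, so an optimum of \eqref{eq:dual} is unique. To make masses generic, add a symbolic infinitesimal $\delta$ at every node but one, and subtract the total at that node. Our algorithms branch on the masses only through the signs of linear forms, so they behave as they would for any small enough real $\delta>0$. An optimal pair for these $\delta$ stays optimal at $\delta=0$. We therefore assume generic masses in all proofs.

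\paragraph{Computing curvature.}
For polynomially bounded integer data, min-cost flow takes almost-linear time \citep{chen22}, and a recent preprint obtains near-linear time \citep{nearlinear}. For real data, the algorithm of \citet{orlin} takes $\widetilde O(nm)$ operations on a network with $n$ nodes and $m$ arcs. For a $p\times q$ transport problem with $p\ge q$, the best bound we know is $\widetilde O(pq^2)$ \citep{tokuyama,brenner}. Two special cases have recently been improved. Bipartite $b$-matching, which has real masses and no costs, takes $n^{\omega+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication \citep{dosv}. Shortest paths with real, possibly negative, lengths take $m^{1+o(1)}$ \citep{fineman,hair}.

\section{Transport with Real Data Takes Almost-Linear Time}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $c\in\mathbb R^{P\times N}$, and let $\mu$ be real, positive on $P$, negative on $N$, and of total mass zero. A randomized algorithm that is always correct finds an optimal transport plan and an optimal potential in $(|P||N|)^{1+o(1)}$ expected operations.
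\end{theorem}

Sections~\ref{sec:relays} and~\ref{sec:solver} describe the algorithm, and all proofs are in Appendix~\ref{app:proofs}. The exponent cannot be lowered: if all costs are $2$ except possibly one equal to $1$, then $\Omega(|P||N|)$ entries must be read.

\begin{corollary}[Weighted graphs]\label{cor:curv}
For real lengths and real measures, exact curvature takes the following expected numbers of operations.
\begin{itemize}
\item[(i)] One edge, given the distances on $P\times N$: $(|P||N|)^{1+o(1)}$.
\item[(ii)] One edge, with no distances given or computed: $|V|^{2+o(1)}$.
\item[(iii)] All edges, for one-step measures: $O(|V||E|\log|V|)+|V|^{o(1)}\sum_{ij\in E}d_id_j$.
\end{itemize}
\end{corollary}

The sum in (iii) is at most $\sum_{ij\in E}\sum_{x\in\mathcal N[i]\cup\mathcal N[j]}d_x$. So after one all-pairs distance computation, the transport problems cost almost no more than scanning the adjacency lists around every edge.

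The algorithm looks at the masses through the following subroutine.

\begin{theorem}[Integer costs]\label{thm:integer}
Consider a network with at most $m$ arcs, integer costs of size $m^{O(1)}$, and generic real masses. If \eqref{eq:dual} has an optimum, it can be found with probability at least $1-m^{-10}$ in $m^{1+o(1)}$ operations. The bound on the operations holds whether or not an optimum exists.
\end{theorem}

\begin{proof}[Proof sketch]
The optimal slacks are bounded integers even though the masses are not. We keep a guess for each slack and treat the guesses as lengths. Either some cycle contradicts the guesses, or any nearly shortest routing of $\mu$ does. We correct one random arc of that cycle or routing, which lowers a logarithmic potential, and we contract arcs whose guess becomes tiny.
\end{proof}

\begin{corollary}[Unweighted graphs]\label{cor:hop}
Suppose all lengths are $1$, and $m_i,m_j$ are real measures supported within distance $r\ge1$ of $i$ and $j$. Let $\ell$ be the sum of the degrees of the vertices within distance $r-1$ of $P\cup N$. Given $\mu$, the curvature $\kappa(i,j)$ can be computed with high probability in $\ell^{1+o(1)}$ operations.
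\end{corollary}

For $r=1$ this is the bound of \citet{micaletto} without the factor $\log\Lambda$. To handle real costs we need a measure of progress.

\begin{definition}[Error]
For a network $H$, $\err_H\varphi$ is the least $\eps\ge0$ such that every arc has slack at least $-\eps$ and the arcs of slack at most $\eps$ support a flow. It is $\infty$ if $H$ has no flow.
\end{definition}

\begin{lemma}\label{lem:err}
Let $H$ have $n$ nodes and generic masses.
\begin{itemize}
\item[(i)] If $H$ has a flow, then $|\err_H\varphi-\err_H\psi|\le\|\varphi-\psi\|\le n(\err_H\varphi+\err_H\psi)$.
\item[(ii)] $\err_H\varphi$ can be computed with $O(\log n)$ calls to Theorem~\ref{thm:integer}.
\item[(iii)] (Halving.) If $4\err_H\psi<\err_H\varphi<\infty$ for some, possibly unknown, $\psi$, then one more call turns $\varphi$ into a potential with at most half its error.
\end{itemize}
Each call is on a network with $O(n)$ arcs in addition to those of $H$.
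\end{lemma}

\section{Relays from a Random Order}
\label{sec:relays}

By symmetry let $p=|P|\ge q=|N|$, and put $n=p+q$. Call the elements of $P$ \emph{rows} and those of $N$ \emph{columns}. A \emph{pair} is an arc $(x,y)\in P\times N$. Let $\varphi^*$ be the optimal potential and $\sigma_e=s_e(\varphi^*)$ the \emph{true slack}. Let $B_L$ be the undirected graph of the pairs with $\sigma_e\le L$. For a vertex set $U$, let $T(U)$ be the minimum spanning forest of the pairs inside $U$ with respect to $\sigma$, with ties broken in a fixed way. These objects are used only in the analysis.

\paragraph{Samples and critical scales.}
Permute the rows and the columns independently at random, and list the vertices as
\[
(v_1,\dots,v_n)=(y_1,x_1,y_2,x_2,\dots,y_q,x_q,x_{q+1},\dots,x_p),\qquad V_t=\{v_1,\dots,v_t\}.
\]
Let $S_0=V_n$. For $l\ge1$ let $q_l=\lfloor 2q/2^l\rfloor$ and $S_l=V_{2q_l}$, which has $q_l$ rows and $q_l$ columns. Define a measure $w$ on $[0,\infty)$ as the sum of the following atoms.
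\begin{itemize}
\item[(W1)] For each $t$ and each edge $e$ of $T(V_t)$ at $v_t$: an atom at $\sigma_e$ of weight $\max\{1,4q/t\}$.
\item[(W2)] For each $l\ge1$, each $v\notin S_l$, and each edge $e$ of $T(S_l+v)$ at $v$: an atom at $\sigma_e$ of weight $q/p$ if $v$ is a row and $1$ if $v$ is a column.
\end{itemize}
Disjoint vertex sets are always ordered by their earliest vertex. A pair $(x,y)$ of $B_L$ with $x,y\notin S_l$ is \emph{covered} if, in $B_L$, the column $y$ is adjacent to one of the first two components of $B_L[S_l]$ that are adjacent to $x$. For a large constant $C$, put
\[
h=\lceil\log_2(Cq\log_2n)\rceil,\qquad M_l=\lceil C\,2^lp\log_2^4n\rceil .
\]

\begin{lemma}[Good orders]\label{lem:order}
With probability at least $1/2$, $w((0,\infty))<2^h$, and for all $l\ge1$ and $L\ge0$:
\begin{itemize}
\item[(i)] there are at most $M_l$ choices of a vertex $v\notin S_l$ and a component of $B_L[S_l]$ adjacent to $v$ in $B_L$;
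\item[(ii)] at most $M_l/2$ pairs of $B_L$ with both ends outside $S_l$ are not covered.
\end{itemize}
\end{lemma}

\begin{definition}[Relay network]\label{def:relay}
A \emph{relay network over $S$} has all $n$ vertices and a subset of the pairs as arcs. Its pairs inside $S$ form a forest on $S$, and each of them is also present in reverse with the opposite cost. Let $\pi$ be a potential on $S$ that gives the forest zero slack. The network is \emph{$(\tau,\theta)$-faithful}, for $\tau,\theta\ge0$, if
\begin{itemize}
\item[(a)] on each tree, $\pi-\varphi^*$ varies by at most $\tau$;
\item[(b)] for every pair $e=(x,y)$ with $\sigma_e\le\theta$, it contains a directed path from $x$ to $y$ whose interior vertices lie in $S$ and whose arcs have true slack at most $\sigma_e+\tau$.
\end{itemize}
\end{definition}

Flow can enter a tree anywhere and leave it anywhere, so each tree acts as a relay. The optimal plan uses only pairs with $\sigma_e=0$. Rerouting it by (b), and using (a) for the reversed arcs, shows that a faithful network has $\err_H\varphi^*\le\tau$. By Lemma~\ref{lem:err}(i), every $\varphi$ then satisfies
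\begin{equation}\label{eq:close}
\|\varphi-\varphi^*\|\le n(\err_H\varphi+\tau),\qquad \err_H\varphi\le\|\varphi-\varphi^*\|+\tau .
\end{equation}

\paragraph{Thinning.}
Let $H$ be a relay network over $S_{l+1}$, and let $\eps=\err_H\varphi$. A pair of $H$ is \emph{live} if its slack under $\varphi$ is at most $4n\eps$. Suppose live pairs join a tree $K$ to a vertex $v\notin K$. The \emph{anchor} of $v$ at $K$ is the one of least slack under $\pi$; this choice does not depend on a value of $\pi$ at $v$. The relay network $\textsc{Thin}_l(H,\varphi)$ over $S_l$ is built as follows.
\begin{enumerate}
\item Start with the forest of $H$. Add the vertices of $S_l\setminus S_{l+1}$ in order, each together with its anchors at the current trees.
\item Keep the anchors of all vertices outside $S_l$ at the final trees, or any $M_l$ of them if there are more.
\item Consider a live pair $(x,y)$ with $x,y\notin S_l$. If $x$ and $y$ have anchors $(x,y')$ and $(x',y)$ at the same tree, the detour through that tree costs an extra
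\[
c_{xy'}+(\pi_{y'}-\pi_{x'})+c_{x'y}-c_{xy}.
\]
The \emph{defect} of $(x,y)$ is the least such value over the first two trees at which $x$ has an anchor, and $\infty$ if there is no such value. Keep the $M_l$ pairs of largest defect.
\end{enumerate}
On every input the result has $O(M_l)$ arcs. Given $\eps$, it is built in time nearly linear in the size of $H$, by sorting and by merging smaller trees into larger ones.

\begin{proposition}[Thinning]\label{prop:thin}
Let the order be good, and let $H$ be $(\tau,\theta)$-faithful over $S_{l+1}$. Put $\eps=\err_H\varphi$ and $\zeta=\max\{\lambda,\tau\}$, where $\lambda\ge0$. If $\zeta\le\eps\le\theta$ and $w((\lambda,6n\eps])<2^l$, then $\textsc{Thin}_l(H,\varphi)$ is $(13n\zeta,\eps)$-faithful.
\end{proposition}

The ratio $\eps/\lambda$ may be arbitrarily large. Thus a potential of accuracy $\eps$ produces a small network that is right at much finer scales.

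\section{An Almost-Linear Solver}
\label{sec:solver}

Put $\Gamma=32n^2$, $\Theta=\Gamma^h$, and $R=\lceil\log_2(13n\Theta)\rceil=O(\log^2n)$. In Algorithm~\ref{alg}, to \emph{offer} $\psi$ means to replace $\varphi$ by $\psi$ if $\err_H\psi<\err_H\varphi$.

\begin{algorithm}[ht]
\caption{$\textsc{Advance}(l,H,\varphi)$, for a relay network $H$ over $S_l$}
\label{alg}
\begin{algorithmic}
\IF{$l=0$}
\RETURN the potential $\pi$ of the forest of $H$
\ENDIF
\FOR{two rounds}
\STATE $R$ times: run the halving step of Lemma~\ref{lem:err}(iii) on $\varphi$ and offer its result, if any
\IF{$0<\err_H\varphi<\infty$}
\STATE offer $\textsc{Advance}(l-1,\textsc{Thin}_{l-1}(H,\varphi),\varphi)$
\ENDIF
\ENDFOR
\RETURN $\varphi$
\end{algorithmic}
\end{algorithm}

\paragraph{Progress.}
A call does not know the scale $\tau$ at which its network stops being faithful, and it may work far below that scale. By \eqref{eq:close}, this does not spoil what it has learned above $\tau$.

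\begin{proposition}[Progress]\label{prop:advance}
Let the order be good and $l\le h$. Let $H$ be $(\tau,\theta)$-faithful over $S_l$, and let $\|\varphi-\varphi^*\|\le\Theta\theta$. Suppose that $w((\lambda,\theta])<2^l$, where $\lambda\ge0$, and that no call to Theorem~\ref{thm:integer} errs. Then $\textsc{Advance}(l,H,\varphi)$ returns $\psi$ with
\[
\|\psi-\varphi^*\|\le\Gamma^l\max\{\lambda,\tau\}.
\]
\end{proposition}

\paragraph{Exactness and cost.}
The set $S_h$ is empty, and the network of all pairs is $(0,\theta)$-faithful for every $\theta$. Taking $\lambda=\tau=0$ shows that the top call returns $\varphi^*$ itself. At level $l$ there are $2^{h-l}$ calls on $O(M_l)$ arcs each, and $2^{h-l}M_l=\widetilde O(pq)$.

\section{Limitations and Conclusion}

The result is asymptotic. Theorem~\ref{thm:integer} relies on dynamic data structures with large subpolynomial overheads, and we have not implemented it. The algorithm is randomized, and it replaces the single minimum cut of \citet{micaletto} by many flow computations. Its cost is almost linear in the distance matrix, or in the graph when the graph is dense. For a sparse graph with real lengths and real masses, we do not obtain a bound almost linear in the number of edges. Once the local distances are known, however, neither the range of the lengths nor that of the masses affects the number of operations needed for exact curvature.

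\appendix
\section{Proofs}
\label{app:proofs}

Sections~\ref{app:err}--\ref{app:main} derive everything from Theorem~\ref{thm:integer}, which is proved independently in Sections~\ref{app:integer} and~\ref{app:ship}.

\subsection{Lemma~\ref{lem:err}}
\label{app:err}

\begin{proof}
(i) Slacks under $\varphi$ and $\psi$ differ by at most $\|\varphi-\psi\|$, which gives the first inequality. For the second, let $\eps,\eps'$ be the errors of $\varphi,\psi$. Consider a gap of size $g$ between consecutive values of $\psi-\varphi$, and let $X$ be the set of nodes above it. By genericity $\mu(X)\ne0$. If $\mu(X)>0$, some arc $e$ with $s_e(\varphi)\le\eps$ leaves $X$, and $-\eps'\le s_e(\psi)\le\eps-g$. If $\mu(X)<0$, some arc with $s_e(\psi)\le\eps'$ enters $X$, and $-\eps\le s_e(\varphi)\le\eps'-g$. So each of the fewer than $n$ gaps is at most $\eps+\eps'$.

(ii) We can test whether a set of arcs supports a flow. Give them cost $0$, join one node to all others in both directions at cost $1$, and check whether the value of \eqref{eq:dual} is zero. Binary search over the sorted slacks finds the least threshold that supports a flow. The error is the maximum of this threshold, $0$, and $-\min_es_e(\varphi)$.

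(iii) Let $\eta=\frac14\err_H\varphi$ and $\hat c_e=\min\{\lceil s_e(\varphi)/\eta\rceil+1,\,10n\}$. These integers are at least $-3$ and are found by binary search.

No simple cycle has negative $\hat c$-cost. If it contains an arc of cost $10n$, its cost is at least $7n$. Otherwise its cost is at least $\sum_e(s_e(\varphi)/\eta+1)=\sum_e(s_e(\psi)/\eta+1)\ge0$. Moreover, the arcs with $\hat c_e\le5$ support a flow $f$. Hence an optimal flow $\hat f$ and an optimal potential $z$ exist for $\hat c$, and we return $\varphi+\eta z$.

The flow $\hat f$ uses no arc of cost $10n$. Otherwise, a sign-consistent cycle decomposition of $\hat f-f$ would contain a simple cycle that uses such an arc forwards and uses only arcs of $f$ backwards. This cycle costs at least $10n-5n$, and subtracting it would improve $\hat f$.

Every arc has $s_e(\varphi+\eta z)\ge s_e(\varphi)-\eta\hat c_e>-2\eta$. On the support of $\hat f$ the first inequality is an equality and the value is negative. So the new error is at most $2\eta$.
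\end{proof}

\subsection{Lemma~\ref{lem:order}}

\begin{proof}
\emph{Total weight.} For $t\le2q$, condition on the set $V_t$. The vertex $v_t$ is uniform among at least $t/2$ vertices of its side, so its expected degree in $T(V_t)$ is at most $2$.

For $t>2q$, the set $V_t$ contains all columns and $t-q$ rows. Each row lies on a pair of true slack zero, and one such pair per row gives a forest. So $T(V_t)$ has at least $t-q$ edges of slack zero and fewer than $q$ of positive slack. In expectation, at most $q/(t-q)$ of the latter meet $v_t$. Summing over $t$, the atoms (W1) give $(0,\infty)$ expected weight $O(q\log n)$.

Fix $l$ with $k=q_l\ge1$, and note that $q/k\le2^l$. If $v$ is a uniformly random row outside $S_l$, then, given $S_l+v$, it is uniform among $k+1$ rows. Its expected degree in $T(S_l+v)$ is therefore $2k/(k+1)\le2$. The same holds for columns. So level $l$ has at most $2p$ atoms (W2) from rows and $2q$ from columns in expectation, of expected total weight at most $4q$. Altogether $\mathbb E\,w((0,\infty))=O(q\log n)$.

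If $q_l=0$, then $M_l/2\ge pq$, and (i) and (ii) are trivial. We continue with $k=q_l\ge1$.

\emph{Part (i).} Let $K$ be a component of $B_L[S_l]$ adjacent to $v$. The lightest pair between $v$ and $K$ is the lightest pair leaving $K$ inside $S_l+v$, so it belongs to $T(S_l+v)$. For every $L$, the count in (i) is thus at most the number of atoms (W2) of level $l$.

\emph{Part (ii), no common component.} Suppose $(x,y)\in B_L$ and no component of $B_L[S_l]$ is adjacent to both $x$ and $y$. Then $(x,y)$ is a bridge of $B_L[S_l+x+y]$, so it belongs to $T(S_l+x+y)$. This last condition does not involve $L$. For a uniformly random pair outside $S_l$, conditioning on $S_l+x+y$ shows that it has probability $(2k+1)/(k+1)^2$. The expected number of such pairs is at most $2pq/k\le2^{l+1}p$.

\emph{Part (ii), a late common component.} Every other uncovered pair $(x,y)$ has a common adjacent component $K$ that is not among the first two adjacent to $x$. Define the \emph{rank} of $K$ as the largest $a\ge l$ with $K\cap S_a\ne\emptyset$. Ranks do not increase along the order of the components. For each rank $a$ we count the choices of $(x,K)$, and then those of $y$.

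Let $r_a(x)$ be the number of components of $T(S_l+x)-x$ that meet $S_a$. Take two vertices in different components of $B_L[S_l]$ adjacent to $x$. The path between them in $T(S_l+x)$ lies in $B_L$, so it passes through $x$. Hence at most $r_a(x)$ components adjacent to $x$ have rank at least $a$. For every $L$, the number of choices of $(x,K)$ with rank $a$ is therefore at most
\[
Z_{l,a}=\sum_{x\in P\setminus S_l}(r_a(x)-2)^+ .
\]
We claim that $\mathbb E Z_{l,a}\le4pq_a/k$. For $a=l$ this follows from the bound on the atoms (W2). For $a>l$, let $x$ be a uniformly random row outside $S_l$, and condition on $S_a$ and $U=S_l+x$. Then $x$ is uniform among the $k+1-q_a\ge k/2$ rows of $U\setminus S_a$. If $r_a(x)\ge2$, then $r_a(x)$ is the degree of $x$ in the smallest subtree of $T(U)$ that contains $S_a$. This subtree has at most $2q_a$ leaves, so the numbers $(\text{degree}-2)^+$ sum to at most $2q_a$. The claim follows.

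A component $K$ of rank $a$ avoids the set $Y$ of the first $q_{a+1}$ columns. It is therefore a component of $B_L[S_l\setminus Y]$ with no neighbour in $Y$. Given $S_l\setminus Y$, the set $Y$ is a uniformly random subset of the other columns. A fixed component with more than $20q\ln n/(q_{a+1}+1)$ neighbours among these columns has none in $Y$ with probability at most $n^{-10}$. (If $q_{a+1}=0$, no component has so many neighbours.) Take a union bound over the at most $n^2$ graphs $B_L$, the components, and the values of $l$ and $a$. Since $q_{a+1}+1\ge q_a/2$, with probability at least $1-n^{-5}$ every component of rank $a$ leaves at most $40q\ln n/q_a$ choices of $y$.

\emph{Conclusion.} Apply Markov's inequality to $w((0,\infty))$ with a constant factor. Apply it with a factor $O(\log^2n)$ to each of the $O(\log^2n)$ other variables above, none of which depends on $L$. With probability at least $1/2$ all the bounds hold. Each of the $O(\log n)$ ranks then contributes $O((pq/k)\log^3n)$ uncovered pairs, and the lemma follows for large $C$.
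\end{proof}

\subsection{Proposition~\ref{prop:thin}}

\begin{proof}
Put $L=6n\eps$. By \eqref{eq:close}, $\|\varphi-\varphi^*\|\le2n\eps$. So every live pair lies in $B_L$, and every pair of $H$ with true slack at most $2\eps$ is live.

Say that $v\notin U$ is \emph{stable over $U$} if no edge of $T(U+v)$ at $v$ has true slack in $(\lambda,L]$. Suppose this holds, and let $K$ be a component of $B_L[U]$ adjacent to $v$ in $B_L$. The lightest pair between $v$ and $K$ belongs to $T(U+v)$, so it has true slack at most $\lambda$. If moreover $U\supseteq S_{l+1}$, apply Definition~\ref{def:relay}(b) to this pair. The resulting path lies in $B_L$ and has its interior in $U$, so all its vertices except $v$ lie in $K$. Taking its arc at $v$, we find that
\begin{equation}\label{eq:star}
H\text{ has a live pair between $v$ and $K$ with true slack at most }2\zeta .
\end{equation}

\emph{The trees are the components of $B_L[S_l]$.} For $t\le|S_l|$, an atom (W1) has weight at least $2^l$, so $v_t$ is stable over $V_{t-1}$. By induction on $t$, the graphs $B_\lambda[V_t]$ and $B_L[V_t]$ have the same components. By (b), the ends of each pair of $B_\lambda[S_{l+1}]$ lie in one tree of $H$. By (a), the forest of $H$ lies in $B_L$. Hence the trees of $H$ are the components of $B_L[S_{l+1}]$. When $v_t$ is added in step~1, \eqref{eq:star} shows that it has anchors at exactly the components of $B_L[V_{t-1}]$ adjacent to it in $B_L$. So the property is preserved.

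\emph{Property (a).} Let $z=\pi-\varphi^*$. Attaching a row $v$ to a tree $K$ by its anchor sets $z_v=\min_y(z_y+\sigma_{vy})$, where the minimum is over the live pairs from $v$ to $K$. By $\sigma\ge0$ and \eqref{eq:star}, $z_v$ lies in $[\min_Kz,\ \max_Kz+2\zeta]$. For a column, $z_v=\max_x(z_x-\sigma_{xv})$ lies in $[\min_Kz-2\zeta,\ \max_Kz]$. In both cases the variation of $z$ on $K+v$ exceeds that on $K$ by at most $2\zeta$. When several trees are joined at $v$, these variations at worst add. By induction, the variation on each tree is at most $2\zeta$ times its number of edges, and so at most $\Delta:=2n\zeta$. In particular, every forest arc has true slack at most $\Delta$.

Two consequences will be used. First, the anchor of $v\notin S_l$ at $K$ has true slack at most $\sigma_e+\Delta$ for every live pair $e$ between $v$ and $K$. Second, the extra cost of a detour in step~3 equals
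\begin{equation}\label{eq:defect}
\sigma_{xy'}+\sigma_{x'y}-\sigma_{xy}+(z_{y'}-z_{x'}),\qquad\text{where }|z_{y'}-z_{x'}|\le\Delta .
\end{equation}

\emph{Dropped pairs have small defect.} For $l=0$, steps 2 and~3 are void, so let $l\ge1$. By Lemma~\ref{lem:order}(i), step~2 keeps all anchors. A vertex outside $S_l$ that is not stable over $S_l$ has an atom (W2) in $(\lambda,L]$, and the number of pairs at this vertex is $p$ times the weight of the atom. So fewer than $2^lp\le M_l/2$ pairs have such an end. At most $M_l/2$ live pairs outside $S_l$ are uncovered.

Take any other live pair $(x,y)$ outside $S_l$. By \eqref{eq:star}, each end has anchors at exactly its adjacent components, and these anchors have true slack at most $2\zeta+\Delta$. Since the pair is covered, \eqref{eq:defect} bounds its defect by $4\zeta+3\Delta$. Hence at most $M_l$ pairs have a larger defect, and step~3 keeps them all.

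\emph{Property (b).} Each live pair $e$ that is dropped has a bypass with interior in $S_l$.
\begin{itemize}
\item If both ends are in $S_l$, they lie in one tree, and we use the tree path.
\item If one end is in $S_l$, we use the anchor of the other end at that tree and a tree path.
\item If neither end is in $S_l$, we use the detour that attains the defect.
\end{itemize}
By the two consequences above, each arc of the bypass has true slack at most $\sigma_e+4\zeta+4\Delta$. Now let $e$ be any pair with $\sigma_e\le\eps$. Its path in $H$ consists of forest arcs, which are kept, and of pairs with true slack at most $\sigma_e+\tau\le2\eps$, which are live. Substituting the bypasses proves (b) with parameter $\tau+4\zeta+4\Delta\le13n\zeta$.
\end{proof}

\subsection{Proposition~\ref{prop:advance}}

\begin{proof}
Let $\zeta=\max\{\lambda,\tau\}$, and use induction on $l$. For $l=0$ the network is a forest that supports a flow, hence a spanning tree, and (a) gives $\|\pi-\varphi^*\|\le\tau$.

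Let $l\ge1$. Call $\varphi$ \emph{finished} if $\err_H\varphi\le\Gamma^l\zeta/(2n)$. The error never increases, and by \eqref{eq:close} a finished potential satisfies the conclusion.

\emph{Claim.} Suppose a round starts with $\err_H\varphi\le\Theta\bar\theta+\tau$, where $0\le\bar\theta\le\theta$, and ends unfinished. Then there is $\lambda'\in(\lambda,\bar\theta)$ such that $w([\lambda',\bar\theta))\ge2^{l-1}$ and the round ends with $\err_H\varphi\le\Theta\lambda'$.

To prove this, let $\eps$ be the error after the $R$ halving steps. As $\varphi$ is unfinished, $\eps>4\tau\ge4\err_H\varphi^*$, so every halving step succeeded. Thus $\eps\le2^{-R}(\Theta\bar\theta+\tau)$, which gives $\eps\le2^{1-R}\Theta\bar\theta$ and $6n\eps<\bar\theta$. Let $\lambda'\ge\lambda$ be least with $w((\lambda',6n\eps])<2^{l-1}$, and put $\zeta'=\max\{\lambda',\tau\}$. We show that the round ends with
\begin{equation}\label{eq:round}
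\err_H\varphi\le\Gamma^l\zeta'/(2n).
\end{equation}
This is clear if $\eps\le\zeta'$. Otherwise Proposition~\ref{prop:thin} shows that the thinned network is $(13n\zeta',\eps)$-faithful. We also have $\|\varphi-\varphi^*\|\le2n\eps\le\Theta\eps$ and $w((\lambda',\eps])<2^{l-1}$. By induction, the recursive call returns $\psi$ with $\|\psi-\varphi^*\|\le13n\Gamma^{l-1}\zeta'$. Then \eqref{eq:close} gives $\err_H\psi\le14n\Gamma^{l-1}\zeta'$, and \eqref{eq:round} follows.

Since the round ends unfinished, $\zeta'>\zeta$, and so $\zeta'=\lambda'>\lambda$. The minimality of $\lambda'$ gives $w([\lambda',6n\eps])\ge2^{l-1}$. Together with \eqref{eq:round}, this proves the claim.

Suppose both rounds end unfinished. By \eqref{eq:close}, the claim applies to the first with $\bar\theta=\theta$ and yields $\lambda'$. It then applies to the second with $\bar\theta=\lambda'$ and yields $\lambda''$. The intervals $[\lambda'',\lambda')$ and $[\lambda',\theta)$ are disjoint subsets of $(\lambda,\theta]$ of total weight at least $2^l$, a contradiction.
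\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollaries~\ref{cor:curv} and~\ref{cor:hop}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The potential.} Run $\textsc{Advance}(h,H,0)$ on the network $H$ of all pairs. On every run, a call at level $l$ makes $O(R\log n)$ calls to Theorem~\ref{thm:integer} with $m=O(M_l)$, and does $\widetilde O(M_l)$ other work outside its recursive calls. The total is
\[
\sum_{l\le h}2^{h-l}M_l\,n^{o(1)}=(pq)^{1+o(1)}.
\]
With constant probability the order is good and no call errs. Proposition~\ref{prop:advance}, with $\lambda=\tau=0$ and $\theta=\|\varphi^*\|$, then shows that the output is $\varphi^*$.

\emph{The plan.} The optimal plans are the flows on the pairs of slack zero. Following \citet{gamarnik}, give these pairs independent uniform costs in $\{1,\dots,n^4\}$. Fix all costs but that of $e$. If some cheapest flow avoids $e$ at one value of its cost, then all cheapest flows avoid $e$ at larger values. So at most one value makes $e$ used by one cheapest flow and avoided by another.

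With probability at least $1-n^{-2}$, all cheapest flows therefore have the same support. It is the support of a basic flow, hence a spanning tree by genericity. The optimal potential for the new costs is unique, so by strict complementary slackness its tight arcs are exactly this tree. One call to Theorem~\ref{thm:integer} finds the tree, and removing leaves one at a time determines its flow.

\emph{Verification.} In $O(pq)$ operations we check that the flow is nonnegative, that the output potential has no negative slack for $c$, and that its slack vanishes on the tree. If so, both are optimal. Otherwise we restart. The expected number of runs is constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curv}]
Part (i) is Theorem~\ref{thm:main}. For (iii), run Dijkstra's algorithm from every vertex and use $|P||N|\le4d_id_j$. The remark after the corollary follows from
\[
\sum_{ij\in E}\Bigl(\sum_{x\sim i}d_x+\sum_{x\sim j}d_x\Bigr)=2\sum_{ij\in E}d_id_j .
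\]

For (ii), take a row of supply $1+m_i(u)$ and a column of demand $1+m_j(u)$ for each $u\in V$. Let $c_{uu}=0$, let $c_{uv}$ be the length of $uv$ if this is an edge, and let $c_{uv}$ be the sum of all lengths otherwise. Since $c\ge\dist$, the optimum is at least $\W(m_i,m_j)$. Conversely, route an optimal plan along shortest paths. This gives a flow $f$ in $G$ with outflow at most $1$ at each vertex. Ship $f_{uv}$ from row $u$ to column $v$, and the rest of row $u$ to column $u$. This plan is feasible and costs $\W(m_i,m_j)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hop}]
Keep $ij$ and all edges with an end within distance $r-1$ of $P\cup N$. This subgraph is connected and contains every path of length at most $2r$ from $P$ to $N$. Any other pair in $P\times N$ is at distance $2r+1$, and the subgraph contains a shortest path for it through $i$ and $j$. So $\W(m_i,m_j)$ is the minimum cost of a flow on both orientations of these edges with unit costs. Apply Theorem~\ref{thm:integer}.
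\end{proof}

\subsection{Theorem~\ref{thm:integer}}
\label{app:integer}

We use two published data structures. In both, the multigraph has at most $m$ vertices and $m$ edges, and the lengths are positive integers of size $m^{O(1)}$.

\begin{fact}[Min-ratio cycles; \citealp{chen24}]\label{fact:cycle}
Let each edge also have an integer \emph{gradient} of size $m^{O(1)}$, which changes sign when the edge is traversed backwards. For some $\alpha=m^{o(1)}$, a deterministic structure handles edge insertions and deletions in amortized time $m^{o(1)}$, after $m^{1+o(1)}$ preprocessing. After each update, it either certifies that no cycle has gradient at most minus its length, or returns a nonempty closed walk whose gradient is at most $-1/\alpha$ times its length. The walk is given by $m^{o(1)}$ edges and paths in an explicitly maintained forest that maps into the graph edge by edge.
\end{fact}

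With dynamic trees on this forest, we can obtain the length and gradient of the walk, and sample one of its steps in proportion to length, in $m^{o(1)}$ time.

\begin{fact}[Neighbourhood covers; \citealp{chuzhoy}]\label{fact:cover}
Fix a radius $r$. Under edge deletions, a deterministic algorithm with total time $m^{1+o(1)}$ maintains a family of vertex sets, each of diameter at most $m^{o(1)}r$ in the metric of the current graph. For each vertex $v$ it maintains a pointer to a set $X(v)$ that contains the ball of radius $r$ around $v$. Sets change only by being created or by losing vertices, and each vertex ever belongs to $m^{o(1)}$ sets.
\end{fact}

We also need approximate transport in a changing undirected graph $J$. Fix a power of two $\Omega=m^{O(1)}$, put $d_J=\min\{\dist_J,\Omega\}$, and let $\opt_J(b)$ be the cost of transporting $b^+$ to $b^-$ under $d_J$. A \emph{shipment} $(u,v,a,\omega)$ sends an amount $a>0$ from $u$ to $v$ at an integer \emph{price} $\omega\ge d_J(u,v)$.

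\begin{lemma}[Shipments]\label{lem:ship}
Let $J$ be a multigraph as above, on a fixed vertex set, and let $b$ be a real vector on its vertices. Consider $T$ updates, each an edge insertion, an edge deletion, or a change of one entry of $b$. For some $\beta=m^{o(1)}$, a deterministic algorithm with $(m+T)m^{o(1)}$ operations maintains a list of shipments such that, whenever $b$ sums to zero,
\[
\sum a(\one_u-\one_v)=b,\qquad \sum a\omega\le\beta\opt_J(b).
\]
Amounts and prices are explicit, and the ends of a shipment are found in $m^{o(1)}$ time on request.
\end{lemma}

The lemma is proved in Section~\ref{app:ship}. The argument below is a stochastic relative of the potential reduction of \citet{chen22,chen24}.

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Assume that $m$ is large and that $\alpha,\beta$ are integers. Multiply all costs by $m^3$. Let $z^*$ be the optimal potential and $s^*$ its slack vector. Its tight arcs are connected and spanning. Hence each $s^*_e$ is a multiple of $m^3$ in $[0,U]$, for a known integer $U$ with $m\le U\le m^{O(1)}$.

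\emph{Guesses.} Each arc has an integer guess $g_e$, initially $U$. Define
\[
\Phi=\sum_e\Bigl(\frac{s^*_e}{g_e}+\ln g_e\Bigr)\ge0,\qquad \xi=\frac1{8\alpha^2\beta},\qquad \eta=\frac\xi5 .
\]
Initially $\Phi=O(m\log m)$. To \emph{correct} $e$ with sign $\varsigma=\pm1$ is to set $g_e\leftarrow\min\{U,\lceil g_e/(1+\varsigma\eta)\rceil\}$. The function $g\mapsto s^*_e/g+\ln g$ increases on $[U,\infty)$, so the cap only helps. If $g_e\ge m$, a correction changes $\Phi$ by at most
\begin{equation}\label{eq:step}
\varsigma\eta\frac{s^*_e}{g_e}-\ln(1+\varsigma\eta)+\frac2m\ \le\ \varsigma\eta\,\frac{s^*_e-g_e}{g_e}+3\eta^2 .
\end{equation}

When $g_e$ drops below $m$, we declare $e$ tight and contract it. That is, we fix the difference of potentials across $e$, adjust the costs at one end accordingly, add the two masses, and discard loops. Removed arcs keep their terms in $\Phi$. If $\Phi<m^2$, then $s^*_e<m^3$, so $s^*_e=0$ and the contraction is consistent with $z^*$. We always move the arcs of the end with smaller original total degree, so contractions cause $O(m\log m)$ updates. When one node is left, the contracted arcs determine $z^*$.

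Let $J$ be the contracted network, viewed as an undirected graph with lengths $g$, and let $b$ be its masses. While $J$ has two or more nodes, $b\ne0$ by genericity. Maintain Lemma~\ref{lem:ship} on $(J,b)$ with $\Omega\ge mU$. In that structure, merged nodes remain as isolated vertices without mass. As ends of shipments they stand for the node that absorbed them, and the prices remain valid because $\Omega$ bounds all distances in $J$.

Also maintain two copies of Fact~\ref{fact:cycle} on $J$, the first with gradients $(c-g)/(\alpha\xi)$ and the second with gradients zero. Each step of the algorithm is one of the following. We analyse it assuming that all contractions so far were consistent.

\emph{Cycle step.} Suppose the first copy returns a closed walk, with length $\Lambda_0$ and signed incidence vector $f$. Then $f^\top(s^*-g)=f^\top(c-g)\le-\xi\Lambda_0$. Sample a step of the walk in proportion to length, and correct its arc with the sign of the traversal. By \eqref{eq:step}, the expected change of $\Phi$ is at most $-\eta\xi+3\eta^2$.

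\emph{Transport step.} Otherwise, consider the digraph with cost $\alpha\xi g_e+(c_e-g_e)$ on $e$ and $\alpha\xi g_e-(c_e-g_e)$ on its reverse. It has no negative cycle. So some potential has a slack vector $s$ with $|s_e-g_e|\le\alpha\xi g_e$ for all $e$; we need only its existence.

Let $W=\sum a\omega>0$, and sample a shipment $(u,v,a,\omega)$ with probability $a\omega/W$. If $u=v$, do nothing. Otherwise, temporarily insert into the second copy an edge from $v$ to $u$ with length $1$ and gradient $-2\omega$. With a shortest path from $u$ to $v$, it forms a cycle whose gradient is at most minus its length. So the structure returns a closed walk that uses the new edge a net $k\ge1$ times and has length at most $2\alpha k\omega$. The other steps of this walk, scaled by $1/k$, form a signed unit flow from $u$ to $v$. Select at most one of these steps, a step on $e$ with probability $g_e/(2\alpha k\omega)$, and correct its arc with the sign of the traversal.

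The structure is deterministic, so each shipment has a well-defined unit flow, whether or not it is sampled. Let $f$ be the sum of these flows weighted by the amounts. It has divergence $b$. By \eqref{eq:step}, the expected change of $\Phi$ is at most
\[
\frac{\eta\,f^\top(s^*-g)}{2\alpha W}+3\eta^2 .
\]
Let $f^*\ge0$ be an optimal flow of the input, restricted to the arcs of $J$. Then $f-f^*$ is a circulation, $(f^*)^\top s^*=0$, and $s\ge g/2$. Therefore
\[
f^\top(s^*-s)=-(f^*)^\top s\le-\tfrac12\opt_J(b)\le-\frac W{2\beta},\qquad
f^\top(s-g)\le\alpha\xi\cdot2\alpha W=\frac W{4\beta}.
\]
The expected change of $\Phi$ is at most $-\eta/(8\alpha\beta)+3\eta^2\le-\eta\xi+3\eta^2$.

\emph{Conclusion.} In both cases the expected change is at most $-2\eta^2$. Shipments are sampled from a balanced tree of partial sums. All sampling uses random integers from a polynomial range, which reproduces each probability up to any prescribed inverse polynomial error. There are $m^{O(1)}$ outcomes and a correction changes $\Phi$ by at most $m^{O(1)}$, so the expected change remains at most $-\eta^2$.

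Stop the process when one node is left or when $\Phi\ge m^2$. The stopped $\Phi$ is a nonnegative supermartingale, so the second event has probability $O(\log m/m)$. The expected number of steps is $O(m\log m/\eta^2)=m^{1+o(1)}$. Cut off each run after four times this bound. A run then takes $m^{1+o(1)}$ operations on every input, and it finds $z^*$ with probability at least $1/2$ if $z^*$ exists. Make $O(\log m)$ runs and return the feasible potential of largest objective.
\end{proof}

\subsection{Lemma~\ref{lem:ship}}
\label{app:ship}

The construction combines ball growing \citep{awerbuch,chuzhoy}, routing by partitions of unity \citep{rozhon,chen24}, and recursion on the ends of inserted edges \citep{forster}.

\begin{proof}
\emph{Step 1: one scale, deletions only.} Let $J_0$ undergo deletions, and let $r\le\Omega$ be a power of two. We maintain \emph{clusters} $A$ with functions $p_A\ge0$ that vanish outside $A$ and satisfy $\sum_Ap_A\equiv1$. For an integer $\gamma=m^{o(1)}$, they have the following properties.
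\begin{itemize}
\item[(P1)] Every cluster has diameter at most $\gamma r$ in $d_{J_0}$.
\item[(P2)] $\sum_A|p_A(u)-p_A(v)|\le\gamma g/r$ for every edge $uv$ of length $g$.
\item[(P3)] Each vertex ever joins at most $\gamma$ clusters, and its memberships and values change only when it joins one.
\end{itemize}
Start with a single cluster. Each membership carries a \emph{load}, initially one plus the initial degree of the vertex, so the total load is at most $3m$. Put $K=2^{\lceil\sqrt{\log m}\rceil}$, and choose $I=O(K\log m)$ with $(1+1/(2K))^I>3m$.

Maintain Fact~\ref{fact:cover} with radius $2Ir$. Store each cluster $A$, and each nonempty intersection of $A$ with a cover set, in a search tree with counts. Every cluster records a cover set that contains it, which gives (P1). When $A$ is new or its record becomes invalid, pick $x\in A$. If $A\subseteq X(x)$, record $X(x)$. Otherwise, binary search on the counts finds $x'\in A\setminus X(x)$, which is at distance more than $2Ir$ from $x$. We then split $A$ as follows and examine both parts again.

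Grow balls in $J_0[A]$ around $x$ and $x'$, alternating between the two searches. Stop when one of them finds $k<I$ with two properties:
\begin{itemize}
\item the ball $B$ of radius $(k+1)r$ has at most half the load of $A$;
\item its load is at most $1+1/(2K)$ times that of the concentric ball $B'$ of radius $kr$.
\end{itemize}
The two balls of radius $Ir$ are disjoint, so one of the searches succeeds. With $o$ its centre, let $\chi(v)$ be $k+1-\dist_{J_0[A]}(o,v)/r$, clipped to $[0,1]$. Create the cluster $B$ with function $\chi p_A$. Replace $A$ by $A\setminus B'$, with function $(1-\chi)p_A$. Loads are inherited, except that those of the shell $B\setminus B'$ are multiplied by $K$ in both clusters.

The load of $A$ does not grow, and that of $B$ is at most $3/4$ of the former load of $A$. So no cluster ever has load above $3m$. Follow one membership through time: it moves to $B$ if the vertex is in $B'$, and it branches in two if the vertex is in the shell. Along any line of descent there are at most $\log_K3m$ branchings and $O(\log m)$ entries into new clusters. Hence a vertex joins $2^{\log_K3m}O(\log m)=m^{o(1)}$ clusters, which is (P3).

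A split changes the sum in (P2) only if $u,v\in A$ and one of them joins $B$. It then adds at most $2|\chi(u)-\chi(v)|\le2g/r$. This gives (P2), after enlarging $\gamma$. A split takes time nearly linear in the total initial degree of $B$, up to a factor $m^{o(1)}$. By (P3), the total time is $m^{1+o(1)}$.

\emph{Step 2: all scales.} Use Step~1 for $r=2,4,\dots,\Omega/2$. Use singletons for $r=1$ and a single cluster for $r=\Omega$; these also satisfy (P1)--(P3). Identify each vertex with its singleton. For clusters $A$ of scale $r$ and $A'$ of scale $2r$, maintain
\[
F_b(A,A')=\sum_vb_v\,p_A(v)\,p_{A'}(v).
\]
Regard this as a signed flow from $A$ to $A'$ with price $3\gamma r$. Its divergence is $b$ on the singletons, and zero on all other clusters when $b$ sums to zero.

Let $b=\one_u-\one_v$. If $uv$ is an edge of length $g$, then (P2) gives $\sum_{A,A'}|F_b(A,A')|\le2\gamma g/r$ at scale $r$. For arbitrary $u,v$ this sum is at most $2$, so the total cost is $O(\gamma\Omega)$. By linearity, for every $b$ of sum zero,
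\begin{equation}\label{eq:obl}
\operatorname{cost}(F_b)\le O(\gamma^2\log m)\opt_{J_0}(b).
\end{equation}

\emph{Step 3: insertions.} Work in phases. Let $J_0$ consist of the edges that were present at the start of the phase and have not been deleted. Call the ends of the edges inserted during the phase \emph{terminals}. A pair $(A,A')$ is \emph{withheld} if $A\cap A'$ contains a terminal, and \emph{kept} otherwise.

The vertices of the \emph{core} $J'$ are the clusters that have contained a terminal. Its edges are the inserted edges that are still present, and an edge of length $\gamma r$ from each terminal to each cluster of scale $r>1$ that contains it. Its mass vector $b'$ is the divergence of the withheld part of $F_b$.

Route an optimal transport for $b$ along shortest paths of $J$, using a direct jump where the distance is truncated at $\Omega$. This writes $b=b^0+b^1$, where $b^1$ is the divergence of the flow on the inserted edges and $\opt_{J_0}(b^0)\le\opt_J(b)$. Since $b^1$ is supported on terminals, $F_{b^1}$ vanishes on the kept pairs. So the kept part of $F_b$ is that of $F_{b^0}$.

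Moreover, $b'$ is $b^1$ plus the divergence of the withheld part of $F_{b^0}$. In $J'$ we can route $b^1$ on the inserted edges as before, and each withheld pair through a common terminal within its price. By \eqref{eq:obl}, both the cost of the kept part and $\opt_{J'}(b')$ are at most $O(\gamma^2\log m)\opt_J(b)$.

Our list consists of the kept pairs, oriented by sign, and of a recursively maintained list for $(J',b')$. To obtain the ends of a shipment, map each cluster to its first member, and any unused core vertex to a fixed vertex. This map fixes the singletons, so the shipments have divergence $b$. A pair with $F_b(A,A')\ne0$ intersects, so its price is valid by (P1). Also by (P1), the map does not increase distances from $d_{J'}$ to $d_J$, so the recursive prices are valid too.

\emph{Step 4: recursion.} By (P3) and the above, some $\gamma'=m^{o(1)}$, $\gamma'\ge2$, bounds each of the following:
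\begin{itemize}
\item the loss in cost in Step~3;
\item the number of edge updates and new vertices in the core, per edge update of the phase;
\item the time for a change to one entry of $b$, and the number of changes it causes in $b'$;
\item all other time, and all other changes of $b'$, in a phase, per unit of size of $J$.
\end{itemize}
Put $\rho=\exp\sqrt{\ln m\ln\gamma'}$. The graph at depth $k$ has size at most $m_k=m/\rho^k$, and unused vertices are isolated. Its phase ends after $m_k/(\rho\gamma')$ edge updates, so that its core has size at most $m_{k+1}$. It is then rebuilt together with all deeper structures. At the first depth with $m_k<\rho\gamma'$ we rebuild after every edge update, and no core is needed. All depths use the same $\Omega$, so lengths remain polynomial in $m$.

The depth is $O(\log_\rho m)$. Depth $k$ receives at most $(\gamma')^kT$ edge updates. It is rebuilt once per phase of its own and once per rebuild above it, at cost $m_k\gamma'$. Each change of mass causes at most $\gamma'$ changes one level down. The total time is therefore $(m+T)\,\rho\,(\gamma')^{O(\log_\rho m)}$, and the total loss in cost is $\beta=(\gamma')^{O(\log_\rho m)}$. Both $\rho$ and $(\gamma')^{\log_\rho m}$ are $m^{o(1)}$.
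\end{proof}

\end{document}
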